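# The Cost of Non-Local Pointers in Inductive Separation Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entailments between local inductive definitions of Separation Logic reduce to the inclusion of tree automata, with quadratic overhead. We study the cost of going beyond locality. We fix a left-hand side without dangling pointers and take as input a right-hand side with $n$ rules of bounded size. All rules are progressing, connected, established and free of disequalities. For trees with linked leaves and parent pointers, entailment then takes time $2^{\Theta(n^3)}$, unconditionally, although either kind of pointer alone gives $2^{\Theta(n)}$. If the non-local pointers entering or leaving any subtree have at most $k$ targets, time $2^{O(n^{k+1})}$ suffices, and for every $k\ge2$ some structure requires it. Finally, the bound $2^{O(n)}$ extends to all *rigid* structures, including those whose heaps are reducible flow graphs. Rigidity is optimal for the height of counterexamples: it guarantees height $2^{O(n)}$, whereas every non-rigid structure has a labelled subfamily that requires height $2^{\Omega(n^2)}$.

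## 1 Introduction

Separation Logic (SL) [15] specifies linked data structures by inductive predicates, and a verifier built on it must decide entailments between such predicates. The problem is undecidable in general [1]. It becomes decidable when the rules are progressing, connected and established [11].

Iosif, Rogalewicz and Vojnar [12] reduce entailment to the inclusion of tree automata (TA). Since the two sides may traverse a heap along different spanning trees, they close the automaton of the right-hand side under *rotation*, at a quadratic cost in size. Their procedure is designed to be complete for *local* definitions, whose pointers join only neighbours in the unfolding tree. For other structures it is only sound. Yet it answered all their queries on trees with linked leaves correctly. One may thus hope that a closure of similar size is complete for these trees, or for any structure with few non-local pointers.

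In this paper, we refute this hope and measure what completeness costs. The left-hand side is fixed and has no dangling pointers. The right-hand side has $n$ rules of bounded size. Both satisfy the three conditions above and use no disequalities. We obtain the following results.

- For trees with linked leaves and parent pointers, a benchmark of [12], entailment takes time $2^{\Theta(n^3)}$. An exact TA for the right-hand side needs $\Theta(n^3)$ states in the worst case (Theorems 1 and 2).
- If the non-local pointers crossing any subtree have at most $k\ge2$ targets, the worst-case bounds are $2^{\Theta(n^{k+1})}$ and $\Theta(n^{k+1})$.
- Time $2^{O(n)}$ suffices under a condition much weaker than locality, which we call *rigidity*. If cells may carry labels and the left-hand side may be restricted, rigidity is exactly the condition under which counterexamples of height $2^{O(n)}$ suffice. Without it, the height jumps to $2^{\Omega(n^2)}$ (Theorem 3).

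The lower bounds exploit the phenomenon that motivates rotations in [12]: a doubly-linked list can be unfolded from either end. Given a list of known length $m$, a right-hand side can allocate $j$ cells from the front and the others from the back. The two calls may be far apart in the unfolding tree, but two shared variables force them to agree on $j$. A constant number of parameters thus carries $\log m$ bits. We attach such a channel to each non-local pointer and run a modular counter along it.

*Related work.* With rules of unbounded size, entailment is 2EXPTIME-complete [6, 7, 14]. For inputs of size $N$ with rules of size $w$, the published upper bound is $2^{N^{O(w^8)}}$ [8, Thm. 5]. The hardness proof of [6] uses growing arities. For bounded $w$, the known lower bounds [1, 12] encode TA inclusion, which is solvable in time $2^{O(n)}$. We know of no earlier tight bound with a superlinear exponent in this setting. Recognizers for regular series-parallel grammars are studied in [4], with a gap between a roughly quadratic exponent and one of degree nine.

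Several ingredients are borrowed. Describing the faulty computations of a machine is standard (cf. [16, 6]), and so is the use of coprime counters. Our monadic second-order arguments follow [11]. Lemma 1 is a sharper count of the kind of information stored by the abstractions of [7, 14]. On linked leaves it amounts to the triple construction of [3]. The complementation in Lemma 2 follows an idea of Vardi [18]. The quadratic exponent in Theorem 3 is akin to that of the cyclic shift of word automata [13], and Lemma 8 begins with a known Ramsey argument for set systems (cf. [2]).

## 2 Definitions

### 2.1 Heaps and Spanning Trees

A *heap* maps each of finitely many *cells* to a tuple of fields. In the models considered below, a field holds either *null* or a cell. In the latter case it is a *pointer*, with a source and a target.

A pointer *crosses* a set $X$ of cells if exactly one of its ends lies in $X$. The *frontier* $fr(X)$ is the set of targets of the pointers that cross $X$. A set and its complement have the same frontier, and $fr(X\setminus Y)\subseteq fr(X)\cup fr(Y)$.

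A *spanning tree* $T$ is a rooted tree on all cells in which each parent points to its children. We write $T_v$ for the set of descendants of $v$, counting each node as its own descendant and ancestor. The *width* of $T$ is $\max_v|fr(T_v)|$.

### 2.2 Inductive Definitions

Rules have the form
$$P(x_1,\dots,x_r)\equiv\exists\mathbf z.\ x_1\mapsto(y_1,\dots,y_s)*P_1(\mathbf u_1)*\dots*P_d(\mathbf u_d)\wedge\Pi .$$
Fields and arguments are variables or $\mathbf{nil}$, the formula $\Pi$ is a conjunction of equalities, and the first argument of each call is among the $y_i$. Such rules are progressing and connected. As usual, $\mapsto$ describes one cell, $*$ is disjoint union, and an atom holds if one of its finite unfoldings does.

All atoms compared in entailments are *established*: in each unfolding, equalities and parameter passing force every quantified variable to equal $\mathbf{nil}$ or an allocated variable.

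An *antecedent* $D$ is an atom, given with its rules, whose free variables are also forced in this way. One free variable $a$ is designated as the *entry*. Every satisfiable unfolding tree $t$ of $D$ has a unique model $h_t$ up to isomorphism, and $t$ is a spanning tree of $h_t$. Each cell of $fr(t_v)$ is the value of a parameter at $v$, so these trees have bounded width.

A *consequent* is an atom $Q(a,\dots)$ whose arguments are free variables of $D$ or $\mathbf{nil}$. A *counterexample* is a satisfiable unfolding tree $t$ of $D$ with $h_t\not\models Q$. All spanning trees other than $t$ are rooted at the entry. The entry need not be the root of $t$, but it is in all our examples.

**Definition 1.** The problem $\mathrm{Ent}(D,w)$ asks whether $D\models Q$, given a consequent with $n$ rules of at most $w$ symbols each. The antecedent $D$ has *exponent* $d$ if $\mathrm{Ent}(D,w)$ is decidable in deterministic time $2^{O(n^d)}$ for every $w$, but for some $w$ not in time $2^{o(n^d)}$.

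Throughout, "fixed", "bounded" and the $O$-notation allow a dependence on $D$ and $w$, but not on $n$.

**Definition 2.** An antecedent is *$k$-local* if, in every model $h_t$ and for every cell $v$, the pointers crossing $t_v$ have at most $k$ targets, disregarding pointers between $v$ and its parent in $t$.

**Definition 3.** An antecedent is *rigid* if for every $w$ there is a constant $C$ such that, in every model and for every cell $v$, the spanning trees $T$ of width at most $w$ yield at most $C$ distinct sets $T_v$.

*Example 1.* Trees with linked leaves and parent pointers are defined in [12] by
$$\begin{aligned}\mathtt{TLL}_{pp}(x,p,ll,lr)\equiv{}&x\mapsto(\mathbf{nil},\mathbf{nil},p,lr)\wedge x=ll\\ \mid{}&\exists l,r,z.\ x\mapsto(l,r,p,\mathbf{nil})*\mathtt{TLL}_{pp}(l,x,ll,z)*\mathtt{TLL}_{pp}(r,x,z,lr).\end{aligned}$$
We write $\mathtt{TLL}_{pp}$ for the antecedent $\mathtt{TLL}_{pp}(a,\mathbf{nil},b,\mathbf{nil})$. It is 2-local, the two targets being $ll$ and $lr$. Deleting the parent pointers gives $\mathtt{TLL}$. Deleting the leaf links gives $\mathtt{TREE}_{pp}$, which is 0-local.

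### 2.3 Tree Automata

Our TA are nondeterministic and have fixed ranked alphabets. The *size* of a TA is its number of transitions. We use two classical facts.

First, a property of trees definable in monadic second-order logic (MSO) is recognized by a TA [17].

Second, let $A'$ be a fixed TA and let $A$ have $s$ states. By the subset construction, $\mathcal L(A')\subseteq\mathcal L(A)$ is decidable in time $2^{O(s)}$. If the inclusion fails, it has a witness of height $2^{O(s)}$.

## 3 Parses and Automata for Consequents

Adapting [12], we call a rule whose predicate names have been erased a *tile*. For fixed $w$ there are finitely many tiles. A *parse* of a heap assigns a tile to each cell, so that the calls form a spanning tree and the composed formula holds for the arguments of $Q$, each tile allocating its own cell. A *naming* of a parse assigns a predicate to each cell, and $Q$ to the entry, so that every tile becomes a rule. A heap satisfies $Q$ iff some parse has a naming.

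Let $T$ be the tree of a parse that has a naming. By establishment, each cell of $fr(T_v)$ is the value of a parameter at $v$ or of an argument of $Q$. We therefore consider only parses of width at most $2w$.

The composed formula only imposes equalities between variables and locations. It holds iff no chain of these equalities joins two distinct locations, so being a parse is an MSO property. For the same reason, the satisfiability of $t$ and the pointers of $h_t$ are MSO-definable in $t$. Hence *any MSO property of $h_t$, $t$ and a labelling over a fixed alphabet is checked by a fixed TA running on $t$*.

### 3.1 Antecedents with Few Non-Local Pointers

The first construction replaces the rotation closure by an exact automaton.

**Lemma 1.** *Let $D$ be $k$-local. From a consequent $Q$ one can compute in polynomial time a TA with $O(n^{k+1})$ states that accepts a satisfiable unfolding tree $t$ of $D$ iff $h_t\models Q$.*

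*Proof.* The TA guesses a parse, with tree $T$. At each node $v$ of $t$ it also guesses which variables have equal values, and which parameters hold targets of edges of $T$ crossing $t_v$. A fixed TA verifies these guesses.

The tree $T$ has at most one edge into each cell, and at most one edge between $v$ and its parent in $t$. So at most $k+1$ of its edges cross $t_v$. The state at $v$ stores a predicate for the target of each.

A transition at $v$ chooses a predicate for every cell denoted by a variable at $v$, in agreement with the states at $v$ and at its children. It checks that these choices turn the tile of $v$ into a rule, which must be a rule of $Q$ if $v$ is the entry.

A naming clearly gives a run. Conversely, given a run, name each cell by the choice made at its own node. An edge $u\to u'$ of $T$ crosses the subtree below every edge on the path from $u$ to $u'$ in $t$. The choices made for $u'$ at the two ends therefore agree, and we obtain a naming. ∎

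### 3.2 Rigid Antecedents

For rigid antecedents we build an automaton for the counterexamples directly.

**Lemma 2.** *Let $D$ be rigid. From a consequent one can compute, in time $2^{O(n)}$, a TA of size $2^{O(n)}$ that accepts exactly the counterexamples.*

*Proof.* Fix $h_t$. A *subparse at $v$* is the restriction of a parse to the descendants of $v$ in its tree. Two subparses at $v$ are *equivalent* if they cover the same set $X$ and are completed to parses by the same labellings of the other cells.

We first bound the number of classes at $v$. By rigidity there are boundedly many sets $X$. Call a cell of $X$ *private* if it is neither in $fr(X)$ nor the value of an argument of $Q$. A subparse constrains its root parameters by equalities among them and with elements of $X\cup fr(X)\cup\{null\}$. The constraints from the rest of the parse mention no private cell. Thus only the constraint up to a permutation of the private cells matters, and it has boundedly many forms.

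Order the subparses lexicographically, using the preorder of $t$, and number the classes at each cell by their least members. A *step* at $v$ is a tuple $(i,\tau,i_1,\dots,i_d)$ such that some subparse of class $i$ at $v$ has root tile $\tau$ and immediate subparses of classes $i_1,\dots,i_d$. These lie at the cells $v_1,\dots,v_d$ called by $\tau$. The set of steps at $v$ is an MSO-definable label over a fixed alphabet.

Replacing an immediate subparse by an equivalent one yields a subparse of the same class. So the sets $\Gamma(v,i)$ of predicates that can name the root of a subparse of class $i$ at $v$ form the least family with the following closure property:

> If $(i,\tau,i_1,\dots,i_d)$ is a step at $v$, and a rule of $P$ has tile $\tau$ and calls $P_j\in\Gamma(v_j,i_j)$ for $j=1,\dots,d$, then $P\in\Gamma(v,i)$.

Hence $h_t\not\models Q$ iff some closed family omits $Q$ from all its sets at the entry.

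The TA guesses the steps and verifies them with a fixed TA. For each variable of each rule in $t$, it also guesses the sets $\Gamma(u,\cdot)$ of the cell $u$ that the variable denotes, consistently with equalities and parameter passing. Variables denoting the same cell are linked by these constraints, so the guesses define a single family. Closure at $v$ is checked locally, since $v_1,\dots,v_d$ are fields of $v$. A state stores boundedly many sets of predicates. ∎

A heap whose cells are reachable from the entry is *reducible* [10] if it becomes acyclic after deleting every pointer whose target lies on all paths from the entry to its source. Local heaps are reducible. So are acyclic heaps, such as skip lists and the models of $\mathtt{TLL}$, as well as cyclic singly-linked lists and trees with pointers to the root.

**Lemma 3.** *An antecedent whose models are reducible is rigid, with $C=2^w$.*

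*Proof.* No spanning tree uses a deleted pointer. If $v$ is the entry, $T_v$ is unique. Otherwise $T_v$ contains $v$ and excludes the entry, and any other cell lies on the same side as its parent in $T$. Decide these cells in topological order. The side of a cell is forced unless it has predecessors on both sides, and then it belongs to $fr(T_v)$. So $T_v$ is determined by at most $w$ binary choices. ∎

## 4 From Turing Machines to Inductive Definitions

Our time lower bounds come from reductions of linear size.

**Definition 4.** An antecedent *simulates space $n^d$* if the following holds for some $w$ and every one-tape alternating machine using space $O(n^d)$. From an input of length $n$ one can compute in polynomial time an instance of $\mathrm{Ent}(D,w)$ with $O(n)$ rules that is invalid iff the machine accepts. Moreover, each counterexample is at least as high as some accepting computation tree.

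We use two simple constructions. Suppose each model of $D$ determines its unfolding tree, and let $A$ be a TA on these trees. *Indexing* the predicates of $D$ by the states of $A$ gives a consequent with $O(|A|)$ rules that holds in $h_t$ iff $A$ accepts $t$. Also, the disjunction of two consequents with the same arguments is obtained by giving a new predicate the rules of both.

### 4.1 Counting Marks

Given a TA $B$ on trees with marked nodes, an *$M$-marking* of a tree is a marking that $B$ accepts and whose number of marks is divisible by $M$.

**Lemma 4.** *Fix a one-tape alternating machine using space $O(n^d)$. There is a fixed TA $B$, accepting only markings that consist of consecutive nodes of a branch, with the following property. From an input of length $n$ one can compute in polynomial time a TA $A$ of size $O(n)$ and distinct primes $m_1,\dots,m_d=O(n)$, with product $M$, such that:*

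1. *the trees outside $\mathcal L(A)$ that have no $M$-marking are exactly the codes of accepting computation trees;*
2. *in a tree outside $\mathcal L(A)$, the number of nodes on each branch is divisible by $M$.*

*Proof.* We may assume that each non-halting configuration has two successors, numbered 0 and 1. By Bertrand's postulate, choose the primes so that $M-1$ exceeds the space bound.

A configuration is coded by a chain of $M-1$ unary *letters*, each a tape symbol, possibly paired with a state. The chain ends with a separator: a unary $\#_0$ or $\#_1$ for an existential choice, a binary $\#_\wedge$ for a universal state, or a nullary $\#_{acc}$ for an accepting state. The codes of the successors hang below the separator. Any tree over this alphabet splits into *blocks*, each a chain of letters ending with a separator.

The TA $A$ accepts in three cases:

- (a) some block does not contain exactly one state, or its separator does not match that state;
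- (b) the first block is not the initial configuration padded with blanks;
- (c) the length of some block is not divisible by some $m_i$.

Its size is $O(n+\sum_i m_i)$, and (c) gives item 2.

The TA $B$ accepts two kinds of markings:

- (d) a nonempty proper prefix of a block;
- (e) the path from a letter $u$ down to, but excluding, a letter $u'$ of a child block, where $u'$ differs from the letter that the successor configuration should have at the position of $u$.

The letter expected in (e) is a fixed function of $u$, its neighbours and the number of the successor.

If a tree outside $\mathcal L(A)$ has no $M$-marking of kind (d), all its blocks have length $M$. A marking of kind (e) then has between $1$ and $2M-1$ marks. It is an $M$-marking exactly when $u$ and $u'$ occupy the same tape position. This proves item 1. ∎

We also need item 1 for unlabelled binary trees, built from a leaf $\circ$ by pairing $\langle\cdot,\cdot\rangle$. Choose distinct trees $t_\sigma$ for the symbols $\sigma$. Encode a node labelled $\sigma$ by
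$$\langle\circ,\langle\langle t_\sigma,g\rangle,\circ\rangle\rangle,$$
where $g$ is $\circ$, the encoding of the only child, or the pair of encodings of the two children. Put each mark on the root of its pattern.

This encoding is injective and has a fixed regular image. So $A$ and $B$ transfer with constant overhead, and we let $A$ also accept all trees outside the image. In this *binary form* of Lemma 4, the marks lie on one branch, and every marked subtree has the shape $\langle\circ,\langle\cdot,\circ\rangle\rangle$.

Let $Z_m$ be the TA with states $0,\dots,m-1$ and final state $0$ that assigns $0$ to leaves. At an inner node with mark bit $b$, it has the transitions
$$(j',j'')\to j'+j''+b\bmod m\qquad\text{for } j'=0\text{ or }j''=0 .$$
It has size $O(m)$, and it counts the marks modulo $m$ when they lie on one branch.

For $d=1$, a TA of size $O(n)$ can either run $A$, or guess a marking and run $B$ and $Z_{m_1}$. By indexing, $\mathtt{TLL}$ and $\mathtt{TREE}_{pp}$ simulate space $n$.

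### 4.2 Trees with Linked Leaves

On $\mathtt{TLL}_{pp}$, a consequent can run a tree automaton and a word automaton together at the *sum* of their sizes.

Let $G$ consist of transitions $\langle q',q''\rangle\to q$ and a set of final states. Let $W$ be a nondeterministic word automaton whose states are $1,\dots,m-2$ and whose letters are states of $G$. The pair $(G,W)$ *accepts* a binary tree if its nodes can be labelled according to $G$, with a final state at the root, so that $W$ accepts the sequence of leaf labels.

Define the *combs* $C_0=\circ$ and $C_{i+1}=\langle C_i,\circ\rangle$. Let $t[C_m]$ be $t$ with every leaf replaced by $C_m$, and put $t^\sharp=\langle\circ,\langle t[C_m],C_m\rangle\rangle$.

**Lemma 5.** *One can compute in polynomial time a consequent with $O(|G|+|W|+m)$ rules of bounded size that holds in the $\mathtt{TLL}_{pp}$ heap of shape $t^\sharp$ iff $(G,W)$ accepts $t$.*

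*Proof.* In a comb, let $s_0,\dots,s_m$ be the left spine, from the bottom leaf to the top, and let $e_i$ be the right child of $s_i$. A cut above $s_j$ is described by the triple $\mathbf c=(c_1,c_2,c_3)=(s_j,s_{j+1},e_{j+1})$.

The following predicates start at the leaf that precedes a comb and allocate the comb up to the cut:
$$\begin{aligned}
\mathtt{Leaf}(x,p,z)&\equiv x\mapsto(\mathbf{nil},\mathbf{nil},p,z)\\
\mathtt{Jump}_j(x,p,\mathbf c)&\equiv\exists z.\ x\mapsto(\mathbf{nil},\mathbf{nil},p,z)*\mathtt{Foot}_j(z,\mathbf c)\\
\mathtt{Foot}_j(x,\mathbf c)&\equiv\exists y,e.\ x\mapsto(\mathbf{nil},\mathbf{nil},y,e)*\mathtt{Up}_j(y,x,e,\mathbf c)\\
\mathtt{Up}_{j+1}(x,l,e,\mathbf c)&\equiv\exists y,e'.\ x\mapsto(l,e,y,\mathbf{nil})*\mathtt{Leaf}(e,x,e')*\mathtt{Up}_j(y,x,e',\mathbf c)\\
\mathtt{Up}_1(x,l,e,\mathbf c)&\equiv x\mapsto(l,e,c_2,\mathbf{nil})*\mathtt{Leaf}(e,x,c_3)\wedge x=c_1 .
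\end{aligned}$$
The part above the cut is allocated downwards:
$$\begin{aligned}
\mathtt{Down}_{j+1}(x,p,z,\mathbf c)&\equiv\exists y,e.\ x\mapsto(y,e,p,\mathbf{nil})*\mathtt{Leaf}(e,x,z)*\mathtt{Down}_j(y,x,e,\mathbf c)\\
\mathtt{Down}_1(x,p,z,\mathbf c)&\equiv x\mapsto(c_1,c_3,p,\mathbf{nil})*\mathtt{Leaf}(c_3,x,z)\wedge x=c_2 .
\end{aligned}$$
All subscripts range over $1,\dots,m-2$. Each transition $\langle q',q''\rangle\to q$ of $G$ and each transition $i\xrightarrow{q}j$ of $W$ gives, respectively, a rule
$$\begin{aligned}
\mathtt{Node}_q(x,p,\mathbf c,\mathbf c')&\equiv\exists y,z,\mathbf c''.\ x\mapsto(y,z,p,\mathbf{nil})*\mathtt{Node}_{q'}(y,x,\mathbf c,\mathbf c'')*\mathtt{Node}_{q''}(z,x,\mathbf c'',\mathbf c')\\
\mathtt{Node}_q(x,p,\mathbf c,\mathbf c')&\equiv\exists y,e.\ x\mapsto(y,e,p,\mathbf{nil})*\mathtt{Down}_{m-1-i}(y,x,e,\mathbf c)*\mathtt{Jump}_j(e,x,\mathbf c').
\end{aligned}$$
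Finally, for $j$ initial in $W$, $q$ final in $G$ and $i$ final in $W$, we add
$$\begin{aligned}
\mathtt{Root}(x,p,ll,lr)&\equiv\exists y,\mathbf c.\ x\mapsto(ll,y,p,\mathbf{nil})*\mathtt{Jump}_j(ll,x,\mathbf c)*\mathtt{Mid}(y,x,\mathbf c)\\
\mathtt{Mid}(x,p,\mathbf c)&\equiv\exists y,z,\mathbf c'.\ x\mapsto(y,z,p,\mathbf{nil})*\mathtt{Node}_q(y,x,\mathbf c,\mathbf c')*\mathtt{End}(z,x,\mathbf c')\\
\mathtt{End}(x,p,\mathbf c)&\equiv\exists y,e.\ x\mapsto(y,e,p,\mathbf{nil})*\mathtt{Down}_{m-1-i}(y,x,e,\mathbf c)*\mathtt{Leaf}(e,x,\mathbf{nil}).
\end{aligned}$$
The consequent is $\mathtt{Root}(a,\mathbf{nil},b,\mathbf{nil})$. It is established; in particular, in each triple $\mathtt{Up}_1$ allocates $c_1$, and $\mathtt{Down}_1$ allocates $c_2$ and $c_3$.

Suppose that it holds in the heap of $t^\sharp$. At an inner node of $t$ the right child is not a leaf, so $\mathtt{Jump}$ cannot allocate it, and the first $\mathtt{Node}$ rule is used. At the top of a comb the right child is a leaf, which no $\mathtt{Node}$ rule allocates, so the second rule is used. We obtain a labelling of $t$ according to $G$, a transition of $W$ for each leaf, and an initial and a final state of $W$.

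Each comb is entered from the preceding leaf by some $\mathtt{Jump}_j$, and at $s_{m-1}$ by some $\mathtt{Down}_{m-1-i}$. Both calls receive the same triple, because $\mathtt{Node}$ passes its two triples exactly as $\mathtt{TLL}_{pp}$ passes $ll$ and $lr$. The first call forces $c_1=s_j$ and the second forces $c_1=s_i$. So $i=j$, and the transitions form an accepting run of $W$.

Conversely, given such a labelling and run, cut the successive combs at the levels given by the successive states of the run. The corresponding rules allocate each cell once, with the right fields. ∎

**Lemma 6.** *$\mathtt{TLL}_{pp}$ simulates space $n^3$.*

*Proof.* Apply the binary form of Lemma 4 with $d=3$. Call the left child of a marked node an *opening* leaf, and the right child of its right child a *closing* leaf. There are as many leaves of each kind as there are marks. They are the first and last leaves of nested subtrees, so all opening leaves precede all closing ones.

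Let $G$ guess a marking, run $B$ and $Z_{m_1}$ on it, and record the kind of each leaf in its state. Let $W$ read only the boundedly many states that this automaton may assign to leaves. It checks first that $m_2$ divides the number of opening leaves, and then that $m_3$ divides the number of closing ones. Both automata have size $O(n)$, and we can take $m=O(n)$. The pair $(G,W)$ accepts $t$ iff $t$ has an $M$-marking.

It remains to handle trees of the wrong shape. A tree is not of the form $t[C_m]$ iff, descending through nodes whose right child is not a leaf, one can reach a subtree other than $C_m$ that is a leaf or has a leaf as its right child. Being different from $C_m$ is checked by counting along the spine. So a TA of size $O(n)$ accepts exactly the trees not of the form $t^\sharp$ and the trees $t^\sharp$ with $t\in\mathcal L(A)$.

Index $\mathtt{TLL}_{pp}$ by this TA and take the disjunction with the consequent of Lemma 5. The counterexamples are exactly the trees $t^\sharp$ for which $t$ codes an accepting computation tree. ∎

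### 4.3 Cables

To carry more counters, we run $k$ doubly-linked lists along every edge of a binary tree. Bold tuples in the next display have length $k$.
$$\begin{aligned}
\mathtt{Cable}_k(a)\equiv{}&\exists x,\mathbf y.\ a\mapsto(x,\mathbf y)*\mathtt N(x,\mathbf y)\\
\mathtt N(x,\mathbf y)\equiv{}&\exists\mathbf s.\ x\mapsto(\mathbf{nil},\mathbf{nil},\mathbf s)*\bigstar_i\,\mathtt S(s_i,y_i,\mathbf{nil},\mathbf{nil})\\
\mid{}&\exists l,r,\mathbf s,\mathbf u,\mathbf v.\ x\mapsto(l,r,\mathbf s)*\mathtt N(l,\mathbf u)*\mathtt N(r,\mathbf v)*\bigstar_i\,\mathtt S(s_i,y_i,u_i,v_i)\\
\mathtt S(s,y,u,v)\equiv{}&\exists z.\ s\mapsto(z,u,v)*\mathtt{DLL}(z,\mathbf{nil},y)\\
\mathtt{DLL}(x,p,y)\equiv{}&x\mapsto(\mathbf{nil},p)\wedge x=y\ \mid\ \exists z.\ x\mapsto(z,p)*\mathtt{DLL}(z,x,y).
\end{aligned}$$
Each tree node has $k$ satellites. Satellite $s_i$ points to the first cell of its own list, and to the last cells of the $i$-th lists of the node's children.

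**Lemma 7.** *For $k\ge3$, $\mathtt{Cable}_k$ is $k$-local and simulates space $n^{k+1}$.*

*Proof.* The non-local pointers crossing a subtree of $\mathtt N$, $\mathtt S$ or $\mathtt{DLL}$ have at most $k$, $3$ and $1$ targets, respectively.

Apply the binary form of Lemma 4 with $d=k+1$, and let $m=\max_im_i$. By indexing, $O(n)$ rules describe the models in which some list does not have $m+1$ cells, or whose binary tree belongs to $\mathcal L(A)$. It remains to detect $M$-markings in the other models.

Number the cells of each list $0,\dots,m$. For a pair $\mathbf c=(c_1,c_2)$ and subscripts in $0,\dots,m-1$, define
$$\begin{aligned}
\mathtt F_0(x,p,\mathbf c)&\equiv x\mapsto(c_2,p)\wedge x=c_1, &\mathtt F_{j+1}(x,p,\mathbf c)&\equiv\exists y.\ x\mapsto(y,p)*\mathtt F_j(y,x,\mathbf c),\\
\mathtt R_{m-1}(x,z,\mathbf c)&\equiv x\mapsto(z,c_1)\wedge x=c_2, &\mathtt R_{j-1}(x,z,\mathbf c)&\equiv\exists y.\ x\mapsto(z,y)*\mathtt R_j(y,x,\mathbf c).
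\end{aligned}$$
From the front, $\mathtt F_j$ allocates cells $0,\dots,j$. From the back, $\mathtt R_j$ allocates cells $m,\dots,j+1$. Each forces $\mathbf c$ to consist of cells $j$ and $j+1$.

Satellites of leaves use the first rule below. Each transition $(j',j'')\to j$ of $Z_{m_i}$ with mark bit $b$, for $i\le k$, gives a rule of the second form:
$$\begin{aligned}
\mathtt S_\circ(s,\mathbf c)&\equiv\exists z.\ s\mapsto(z,\mathbf{nil},\mathbf{nil})*\mathtt F_0(z,\mathbf{nil},\mathbf c)\\
\mathtt S_{i,b}(s,\mathbf c,\mathbf d,\mathbf e)&\equiv\exists z,u,v.\ s\mapsto(z,u,v)*\mathtt F_j(z,\mathbf{nil},\mathbf c)*\mathtt R_{j'}(u,\mathbf{nil},\mathbf d)*\mathtt R_{j''}(v,\mathbf{nil},\mathbf e).
\end{aligned}$$
Write $\bar c=(\mathbf c^1,\dots,\mathbf c^k)$ for a tuple of pairs. The product of $B$ and $Z_{m_{k+1}}$ gives the following rules, for its leaf states $q$, its transitions $(q',q'')\to q$ with bit $b$, and its final states $q$, respectively:
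$$\begin{aligned}
\mathtt N_q(x,\bar c)&\equiv\exists\mathbf s.\ x\mapsto(\mathbf{nil},\mathbf{nil},\mathbf s)*\bigstar_i\,\mathtt S_\circ(s_i,\mathbf c^i)\\
\mathtt N_q(x,\bar c)&\equiv\exists l,r,\mathbf s,\bar d,\bar e.\ x\mapsto(l,r,\mathbf s)*\mathtt N_{q'}(l,\bar d)*\mathtt N_{q''}(r,\bar e)*\bigstar_i\,\mathtt S_{i,b}(s_i,\mathbf c^i,\mathbf d^i,\mathbf e^i)\\
\mathtt{Top}(a)&\equiv\exists x,\mathbf y,\bar c.\ a\mapsto(x,\mathbf y)*\mathtt N_q(x,\bar c)*\bigstar_i\,\mathtt R_0(y_i,\mathbf{nil},\mathbf c^i).
\end{aligned}$$
These are $O(n)$ established rules of bounded size. Every list is entered by one $\mathtt F_j$ and one $\mathtt R_{j'}$ with the same pair, and these two calls describe the list iff $j=j'$. So the unfoldings that hold in the model correspond to accepting runs of $B,Z_{m_1},\dots,Z_{m_{k+1}}$ on a common marking. Thus $\mathtt{Top}(a)$ holds iff the tree has an $M$-marking, and the disjunction of the two consequents is as required. ∎

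*Remark.* The rules of Sections 4.2 and 4.3 respect the syntactic restrictions of [12, Sect. 2.4] just as $\mathtt{TLL}_{pp}$ does. Equalities involve the allocated variable, and no other parameter is passed to two calls. Section 4.2 uses arity at most 8.

### 4.4 Non-Rigid Antecedents

We now show that a movable cut, like the one in a doubly-linked list, occurs in *every* non-rigid structure.

A tree *lines up* a sequence of distinct cells if each nonempty proper prefix is separated from the rest of the sequence by an edge of the tree. Equivalently, the *projections* of the cells, that is, their nearest points on the path from the first cell to the last, are distinct and appear in order. Subsequences and the reverse sequence are then lined up as well.

**Lemma 8.** *If $D$ is not rigid, there is a $w$ such that, for every $N$, some model $h_t$ has cells $c_1,\dots,c_N$ that are lined up by $t$ and satisfy:*

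> (∗) *For each $1\le j\le N$, some spanning tree of width at most $w$ lines up a permutation of $c_{j+1},\dots,c_N$ followed by $c_1,\dots,c_j$.*

*Proof.* Choose $w$ so that it witnesses non-rigidity and bounds the width of the unfolding trees. We write $u\wedge u'$ for the lowest common ancestor in a given tree.

*Selection.* Take a model $h_t$, a cell $v$, and $2^K$ spanning trees of width at most $w$ with distinct sets $T_v$. For $j=1,\dots,K$, choose a cell $c_j$ on which the remaining sets disagree, take $T^j$ from the minority, and keep only the majority, breaking ties arbitrarily. Put $X_j=T^j_v$. The cells $c_j$ are distinct, and $X_i$ and $X_j$ disagree on $c_i$ whenever $i<j$.

Consider the statements "$c_i\in X_j$" and, in $t$ or in $T^j$, "$c_i\wedge c_{i'}$ is an ancestor of $c_{i''}$" and "$c_i\wedge c_{i'}$ is an ancestor of $v$". By Ramsey's theorem, we may pass to a subsequence on which their truth depends only on the relative order of the indices. We call this *homogeneity*. The new length, again written $K$, is still arbitrarily large.

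*Homogeneous sequences.* Call $e_1,\dots,e_r$ *descending* in a tree if $e_l\wedge e_{l'}$ is not an ancestor of $e_i$ whenever $i<l<l'$. For $l<r$, the subtree at $e_l\wedge e_{l+1}$ then contains $e_l,\dots,e_r$ and no earlier element.

We claim that a long homogeneous sequence or its reverse is descending. Call a member of a triple an *outlier* if it is not a descendant of the lowest common ancestor of the other two. If there are no outliers, all pairs have the same lowest common ancestor, and the number of fields bounds $r$. If the middle member is always an outlier, the larger of the subtrees at $e_1\wedge e_3$ and $e_1\wedge e_4$ contains $e_3$ and $e_4$ but not $e_2$. Then $e_3$ is not an outlier in $(e_2,e_3,e_4)$, a contradiction. So the first member is always an outlier, or the last one is, which proves the claim.

The claim applies to $c_1,\dots,c_K$ in $t$. By homogeneity, it also applies to each of $c_1,\dots,c_{j-1}$ and $c_{j+1},\dots,c_K$ in $T^j$, with directions that do not depend on $j$.

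*Few indices are exposed.* The nested subtrees just obtained in $t$ partition the heap into *layers*. Each layer is connected in $t$, has a frontier of size at most $2w$, and contains one or two of the $c_i$.

Call $i$ *exposed* if some set $Z$ with $|fr(Z)|\le2w$ contains at most two of $c_1,\dots,c_K$, and contains a path of pointers from $v$ or from the entry to $c_i$. Such a set includes at most two whole layers. It splits at most $2w$ layers, since a split layer contains an edge of $t$ crossing $Z$, and hence a cell of $fr(Z)$. So the path meets at most $2w+2$ layers. Each layer points into at most $2w$ others. The number of exposed indices is therefore bounded in terms of $w$ alone.

*The cells inside $X_j$.* The statement $c_i\in X_j$ has one truth value $\alpha$ for $i<j$, the opposite value for $i=j$, and one value $\beta$ for $i>j$. If $\alpha=\beta$, then $X_j$ or its complement contains $c_j$ and no other $c_i$. This set exposes $j$, by a path of $T^j$. That cannot happen for all $j$, so $\alpha\ne\beta$. After reversing the numbering if necessary, $X_j$ contains $c_1,\dots,c_{j-1}$ and none of $c_{j+1},\dots,c_K$.

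Suppose that $c_{j-1},\dots,c_1$ is descending in $T^j$ for all $j$. For $j\ge4$, some subtree $Y$ of $T^j$ then contains $c_1,\dots,c_{j-2}$ but not $c_{j-1}$, and $X_j\setminus Y$ exposes $j-1$. This is again impossible. Hence $c_1,\dots,c_{j-1}$ is descending in $T^j$, and the corresponding subtrees lie inside $X_j$.

*The cells outside $X_j$.* Let $e_1,\dots,e_r$ list $c_{j+1},\dots,c_K$ in the direction that is descending in $T^j$. Each node $e_l\wedge e_{l+1}$ lies outside $X_j$. Its subtree includes $X_j$ if the node is an ancestor of $v$, and is disjoint from $X_j$ otherwise. By homogeneity, the same case holds for all $l$. Consider, respectively, the sequence
$$e_1,\dots,e_r,c_1,\dots,c_{j-1}\qquad\text{or}\qquad e_r,\dots,e_1,c_1,\dots,c_{j-1}.$$
The subtrees found so far, together with $X_j$, separate this sequence at every gap, except possibly between $e_{r-1}$ and $e_r$ and between $c_{j-2}$ and $c_{j-1}$. Deleting the cells of odd index removes these exceptions, and the similar one in $t$. The cells $c_2,c_4,\dots,c_{2N}$ and the trees $T^3,T^5,\dots,T^{2N+1}$ prove the lemma. ∎

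To write words on these cells, we encode labels as in [12, Sect. 5]. A *refinement* of $D$ is an antecedent with the same free variables and entry whose models become models of $D$ after deleting a fixed number of trailing fields. Each deleted field must hold *null* or a self-pointer.

Let $\mathcal M_d$ be a deterministic machine that counts in binary on $n^d$ tape cells and then accepts. It makes at least $2^{n^d}$ steps.

**Lemma 9.** *If $D$ is not rigid, it has a refinement $D'$ and consequents $Q_n$ with $O(n)$ rules of bounded size such that $D'\not\models Q_n$, and all counterexamples have height $2^{\Omega(n^2)}$.*

*Proof.* Apply Lemma 4 to $\mathcal M_2$, treating its non-halting states as existential. Codes are then words over an alphabet $\Lambda$, and we view $A$ and $B$ as word automata. We let $A$ also accept every word in which $\#_{acc}$ does not occur exactly at the last position. Let $\rho$ be a new letter, and take $w$ from Lemma 8.

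*The refinement.* The labels record the edges of $t$, select cells $c_1,\dots,c_N$ lined up by $t$, flag $c_1$ and $c_N$, and put a letter on each selected cell. We require that these cells satisfy (∗) and spell a word $u\rho^i$ with $u\in\Lambda^+$. These are MSO conditions. So $D'$ is obtained by adding label fields to the rules of $D$ and indexing by a fixed TA. By Lemma 8, every such word occurs. The order of the selected cells is MSO-definable in the labelled heap.

*The word automaton.* Let $W$ accept a word $y$ over $\Lambda\cup\{\rho\}$ in three cases:

1. the number of letters $\rho$ in $y$ differs from $m_2$;
2. after deleting all $\rho$, the word belongs to $\mathcal L(A)$;
3. $y=y_1y_2y_3$, where $y_2$ contains no $\rho$, $m_1$ divides $|y_2|$, $m_2$ divides $|y_1|$ and $|y_3|$, and $B$ accepts the word obtained by marking $y_2$ and deleting all $\rho$.

The counters in case 3 run one after another, so $W$ has size $O(n)$.

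*The consequent.* We want $Q_n(a)$ to say that some spanning tree of width at most $w$ lines up all selected cells, keeps the cells with letters from $\Lambda$ in their original order, and spells a word accepted by $W$.

Any spanning tree $T$ of width at most $w$ can be written over a fixed set of tiles, by passing $v$ and $fr(T_v)$ as the parameters at $v$. Every variable is then linked to an allocated one, so the tree of tiles determines the heap.

A TA on trees of tiles guesses the path between the two ends of the lined-up sequence and its direction, and copies each letter to the projection of its cell. A fixed TA checks that all variables are linked to allocated ones, and that the tree and these guesses meet the requirements on width and order. The TA also guesses a run of $W$ along the path, with one state per edge. This takes $O(n)$ transitions. Reading states as predicates and transitions as rules gives $Q_n$.

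*Correctness.* Consider a model of $D'$ that spells $u\rho^i$. If $i\ne m_2$ or $u\in\mathcal L(A)$, then $Q_n$ holds, by (∗) with $j=N$.

Otherwise, only case 3 can apply. Any word $y$ in question has length $|u|+m_2$, which is divisible by $m_2$ by Lemma 4. So case 3 forces $m_2$ to divide $|y_2|$, and $u$ has an $M$-marking.

Conversely, suppose that $u$ has an $M$-marking preceded by $p$ letters. Choose $0\le l<m_2$ so that $m_2$ divides $l+p$. By (∗) with $j=N-l$, some tree spells $\rho^lu\rho^{m_2-l}$, and this word satisfies case 3.

The counterexamples are thus the trees that spell $u\rho^{m_2}$ with $u$ a code of the computation. They exist, and each contains a path with at least $2^{n^2}$ nodes. ∎

## 5 Complexity

We now combine the two kinds of bounds. The first theorem uses no complexity-theoretic assumption.

**Theorem 1.** *If $D$ is $k$-local, then $\mathrm{Ent}(D,w)$ is decidable in time $2^{O(n^{k+1})}$ for every $w$. Moreover, the following exponents are exact.*

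| Antecedent | Locality | Exponent |
|---|---|---|
| $\mathtt{TREE}_{pp}$ | 0-local | 1 |
| $\mathtt{TLL}$ | 2-local | 1 |
| $\mathtt{TLL}_{pp}$ | 2-local | 3 |
| $\mathtt{Cable}_k$, $k\ge3$ | $k$-local | $k+1$ |

*Proof.* The satisfiable unfolding trees of $D$ are recognized by a fixed TA. The general upper bound thus follows from Lemma 1 and the subset construction. For $\mathtt{TLL}$, use Lemmas 2 and 3 and test emptiness.

By Section 4.1 and Lemmas 6 and 7, each antecedent in the table simulates space $n^d$, where $d$ is its claimed exponent. By the time hierarchy theorem [9], some language $L$ is decidable in time $O(2^{3n^d})$ but not in time $O(2^{n^d})$. Deterministic time $2^{O(n^d)}$ equals alternating space $O(n^d)$ [5]. So the complement of $L$ reduces in polynomial time to $\mathrm{Ent}(D,w)$, for some $w$, with $O(n)$ rules. An algorithm running in time $2^{o(n^d)}$ would then decide $L$ in time $O(2^{n^d})$. ∎

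The rotation closure of [12, Sect. 4.3] has size $O(n^2)$. The next theorem shows that it cannot be made complete for $\mathtt{TLL}_{pp}$ at that size.

**Theorem 2.** *Let $(D,d)$ be $(\mathtt{TLL}_{pp},3)$ or $(\mathtt{Cable}_k,k+1)$ with $k\ge3$. For some $w$, the following hold.*

1. *There are consequents $Q$ with $O(n)$ rules of size at most $w$ such that any TA accepting an unfolding tree $t$ of $D$ iff $h_t\models Q$ has $\Omega(n^d)$ states.*
2. *No polynomial-time algorithm reduces $\mathrm{Ent}(D,w)$ to the inclusion of a fixed TA in a TA with $o(n^d)$ states.*

*Proof.* For item 1, simulate $\mathcal M_d$. Counterexamples exist and have height at least $2^{n^d}$, whereas a TA with $s$ states would give one of height $2^{O(s)}$. A reduction as in item 2 would contradict Theorem 1. ∎

The last theorem identifies the structures on which counterexamples behave as they do for local ones.

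**Theorem 3.** *Let $D$ be an antecedent.*

1. *If $D$ is rigid, in particular if its models are reducible, then for every refinement $D'$ and every $w$, $\mathrm{Ent}(D',w)$ is decidable in time $2^{O(n)}$. Each invalid instance has a counterexample of height $2^{O(n)}$.*
2. *Otherwise, for some refinement $D'$ and some $w$, $\mathrm{Ent}(D',w)$ has invalid instances with $O(n)$ rules all of whose counterexamples have height $2^{\Omega(n^2)}$.*

*Proof.* Label fields change neither spanning trees nor frontiers, so refinements of a rigid antecedent are rigid. Emptiness of a TA is decidable in polynomial time, and a nonempty TA accepts a tree no higher than its number of states. Item 1 thus follows from Lemmas 2 and 3. Item 2 is Lemma 9. ∎

## 6 Conclusion

For a fixed antecedent and rules of bounded size, the automata method of [12] extends to all rigid structures in time $2^{O(n)}$. Beyond them, each non-local target can cost a factor of $n$ in the exponent, and trees with linked leaves and parent pointers already attain this worst case.

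Some questions remain open. For 1-local antecedents we only know that the worst case lies between $2^{\Omega(n)}$ and $2^{O(n^2)}$. For an arbitrary non-rigid antecedent, our lower bound concerns the height of counterexamples and does not give a lower bound on time. Finally, our algorithms obtain their fixed automata from MSO formulae, so practical use would require direct constructions.
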